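# Multi-pass Bayesian estimation of a normal mean: a Stein effect for cross-validation under well-conditioned priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-pass Bayesian estimation (MBE) updates a prior several times on the same data and chooses the number of passes by cross-validation. We prove that it can beat the maximum likelihood estimator at every parameter value, however biased the prior is. We consider a $d$-dimensional normal mean, estimated by the posterior mode under squared error, with no cap on the number of passes. For a Gaussian prior with condition number $\kappa$, $K$-fold MBE dominates maximum likelihood if $C(\kappa-1)^2\le K\le d/(C\kappa^2)$ and $d\ge C\kappa^4\log(2\kappa)$, where $C$ is an absolute constant. It then obtains at least half of the risk reduction of the best fixed number of passes, with no additive remainder. The result extends to strongly log-concave priors with bounded and suitably regular curvature, with a correspondingly smaller upper limit on $K$. For Gaussian priors, whole numbers of passes and large $d$, both limits on $K$ are necessary up to constants: too few folds and too many folds each destroy dominance.

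**Keywords** Bayesian method · Cross-validation · James–Stein estimator · Minimaxity · Power posterior

## 1 Introduction

A good prior reduces estimation error, and a biased prior can increase it without bound. Lei et al (2023) proposed multi-pass Bayesian estimation (MBE) to keep the benefit and avoid the harm. MBE moves from the standard posterior towards the maximum likelihood estimator (MLE) by reusing the data, as in data cloning (Lele et al 2007), and lets cross-validation decide how far to go. In their experiments it stayed close to the better of the two extremes. Their theory concerns the limit of infinitely many passes, and gives no risk guarantee for the selected estimator.

The strongest natural guarantee is dominance: lower risk than the MLE at every parameter value. This is delicate. As the truth moves away from the prior, the best possible improvement tends to zero like the inverse square of the distance. The error caused by tuning must then vanish at least as fast.

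In this paper, we prove dominance for posterior modes in the normal mean problem. The prior may be non-Gaussian, provided that its negative log-density has a positive, well-conditioned and regular Hessian. When the dimension is large and the number of folds lies in a certain window, Theorem 1 gives

$$\text{risk(MLE)}-\text{risk(MBE)}\ \ge\ \tfrac12\max_j\{\text{risk(MLE)}-\text{risk}(j\text{ passes})\}\ >\ 0$$

for every mean and every noise level. The factor $1/2$ approaches one with more folds and larger dimension. Since $j=1$ is a candidate, this one inequality expresses both aims of MBE. Theorem 2 shows that the window is sharp up to constants for Gaussian priors and whole numbers of passes.

Our work is closest to the study of tuned shrinkage. Stone (1974) noticed that cross-validating a scalar shrinkage factor gives an estimator of the type of James and Stein (1961). Such estimators are covered by the minimaxity conditions of Baranchik (1970), and Tibshirani and Rosset (2019) treat scalar shrinkage tuned by the unbiased risk estimate of Stein (1981). These arguments use a closed form for the selected parameter. For general Gaussian priors, minimax rules have been obtained by designing the shrinkage for that purpose (Strawderman 1978; Berger 1980; Casella 1980), and Bhagwat et al (2026) construct minimax rules with several shrinkage targets. Optimality results for tuned linear smoothers (Li 1986; Kneip 1994) allow a remainder that does not vanish with the improvement, so they do not imply dominance. McLatchie et al (2024) and Ray et al (2026) study the predictive and asymptotic behaviour of power posteriors, including cross-validated powers. We know of no earlier dominance theorem for ordinary cross-validation along general anisotropic or nonlinear regularization paths.

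Section 2 defines the estimator. Section 3 states and proves the main theorem. Section 4 gives counterexamples, and Section 5 concludes. Two technical lemmas are proved in the appendices.

## 2 Multi-pass Bayesian estimation

An i.i.d. normal sample with unknown mean $\theta\in\mathbb R^d$ and spherical covariance is split into $K\ge2$ equal folds. The fold means $X_1,\dots,X_K$ are independent $N(\theta,K\sigma^2I)$. The MLE is their average $Y\sim N(\theta,\sigma^2I)$. The *gain* of an estimator is

$$\mathcal G(\hat\theta)=d\sigma^2-E_\theta|\hat\theta-\theta|^2 .$$

### 2.1 The prior and the update operator

The prior density is proportional to $e^{-V}$, with $V\in C^3(\mathbb R^d)$. Write $H=\nabla^2V$. We assume that, for some $a>0$, $\kappa\ge1$, $M\ge0$ and all $x,x'$,

- **(A1)** $aI\preceq H(x)\preceq\kappa aI$,
- **(A2)** $|\{H(x')-H(x)\}\nabla V(x)|\le Ma^2|x'-x|$.

A Gaussian prior has $M=0$, and $\kappa$ is the condition number of its covariance. More generally, suppose that (A1) holds and $\|\nabla^3V[\nabla V]\|\le M_0a^2$. Then $H\nabla V$ is $(M_0+\kappa^2)a^2$-Lipschitz, so (A2) holds with $M=M_0+2\kappa^2$. For example, the smoothed elastic-net prior

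$$V(x)=\sum_i\{x_i^2/2+(\kappa-1)w^2\log\cosh(x_i/w)\}$$

has $M\le4\kappa^2$ for every $d$ and every $w>0$.

The modeler uses the likelihood $\exp\{-|Y-x|^2/(2v)\}$, where $v>0$ need not equal $\sigma^2$. After $j$ exact Bayesian updates the posterior mode is

$$\hat\theta_j=\arg\min_x\Big\{V(x)+\frac{j}{2v}|Y-x|^2\Big\}.$$

Lei et al (2023) use coordinatewise posterior medians. For Gaussian priors these equal the mode, and for independent Gaussian priors their moment-matching update is also exact. For other priors our results concern the mode.

### 2.2 The validation score

Put $\varepsilon=1/(K-1)$ and $s=1+\varepsilon$. Let $Y_k$ be the mean of the data outside fold $k$. Define $\hat\theta_{j,k}$ like $\hat\theta_j$, with $(Y_k,sv)$ in place of $(Y,v)$. Maximizing the plug-in validation log-likelihood gives

$$\hat\jmath\in\arg\min_{j\in\mathcal J}\sum_{k=1}^K|X_k-\hat\theta_{j,k}|^2 .$$

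Ties are broken by any measurable rule. The MBE estimate is $\hat\theta_{\hat\jmath}$.

### 2.3 The candidate numbers of passes

The set $\mathcal J\subset[1,\infty)$ is closed, contains 1, and meets $[x,2x]$ for every $x\ge1$. Examples are the positive integers, the powers of two, and $[1,\infty)$. It must be unbounded, since with a fixed cap the bias grows without limit as $|\theta|\to\infty$.

For $V(x)=a|x|^2/2$ and $\mathcal J=[1,\infty)$, minimizing a quadratic gives

$$\hat\theta_{\hat\jmath}=\Big(1-\min\Big\{\frac{av}{1+av},\ \frac{\sum_k|X_k-Y|^2}{K(K-1)|Y|^2}\Big\}\Big)Y .$$

This is a truncated James–Stein estimator. For other priors there is generally no closed form, and the score can have several local optima.

## 3 Theoretical analysis

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Assume (A1), (A2) and*

$$K\ge C_0(\kappa-1)^2,\qquad d\ge C_0(\kappa+M)^2K,\qquad d\ge C_0\kappa^4\log(2\kappa).\tag{1}$$

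*Then, for all $\theta\in\mathbb R^d$ and all $\sigma,v>0$,*

$$\mathcal G(\hat\theta_{\hat\jmath})\ge\tfrac12\max_{j\in\mathcal J}\mathcal G(\hat\theta_j)>0.\tag{2}$$

*In particular, MBE is minimax and dominates the MLE. For any $\delta\in(0,1)$, the factor $1/2$ can be replaced by $1-\delta$ if $C_0$ is allowed to depend on $\delta$ and also $K\ge C_0\kappa^2$.*

Two-fold MBE is covered when $\kappa$ is close enough to one and $d$ is large enough.

The proof occupies Sects. 3.1–3.4. Concentration shows that cross-validation selects a good number of passes. Far from the prior, one noise term remains that is much larger than the gain. We show in Sect. 3.4 that the randomness between folds makes its expectation small.

### 3.1 The regularization path

By rescaling, take $\sigma=a=1$. This preserves $\kappa$ and $M$. Define

$$x_t(y)=\arg\min_x\{tV(x)+|y-x|^2/2\},\qquad g_t(y)=y-x_t(y)=t\nabla V(x_t(y)).$$

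The $j$-pass estimator is $x_t(Y)$ with $t=t_{\max}/j$, where $t_{\max}$ is the original value of $av$. Let $\mathcal T=\{0\}\cup\{t_{\max}/j:j\in\mathcal J\}$. This compact set meets $[t/2,t]$ for every $0<t\le t_{\max}$.

Put $\alpha(t)=t/(1+t)$ and $\beta(t)=\kappa t/(1+\kappa t)$. We omit the argument when it is $t$. Implicit differentiation shows that $J=\nabla g_t(y)$ equals $tH(I+tH)^{-1}$, with $H$ evaluated at $x_t(y)$, and that

$$\alpha I\preceq J\preceq\beta I,\qquad t\,\partial_tg_t=(I-J)g_t .\tag{3}$$

Thus $|g_t|/t$ is nonincreasing and $|g_{st}-g_t|\le\varepsilon|g_t|$. Also $\nabla V(y)=(t^{-1}I+\bar H)g_t(y)$, where $\bar H$ is an average of Hessians. Hence

$$\frac\beta\kappa|\nabla V|\le|g_t|\le\alpha|\nabla V|,\qquad |g_t-t\nabla V|\le\kappa t^2|\nabla V|,\qquad |g_t-\alpha\nabla V|\le\kappa\alpha^2|\nabla V|.\tag{4}$$

Write $Y=\theta+Z$ and $Y_k=Y+W_k$. The array $W$ is independent of $Z$. It is an isotropic Gaussian vector in the subspace $\sum_kW_k=0$, and $W_k\sim N(0,\varepsilon I)$. Set

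$$R^2=\sum_k|W_k|^2,\quad N=|Z|+R,\quad G=\nabla V(\theta),\quad L=|G|,\quad m=\kappa+M .$$

Since $Y_k-X_k=KW_k$, the selected value $\hat t$ maximizes over $\mathcal T$ the score

$$S(t)=2\sum_kW_k\cdot g_{st}(Y_k)-\frac1K\sum_k|g_{st}(Y_k)|^2 .$$

Almost surely $S'(0)>0$, so $\hat t>0$ and $\hat\jmath$ is finite. The realized and expected gains are

$$A(t)=2Z\cdot g_t(Y)-|g_t(Y)|^2,\qquad F(t)=EA(t).$$

We must compare $EA(\hat t)$ with $\Gamma=\max_{\mathcal T}F$. Stein's identity gives

$$ES(t)=2E\big[\sqrt sZ\cdot g_{st}(\theta+\sqrt sZ)\big]-E|g_{st}(\theta+\sqrt sZ)|^2 .\tag{5}$$

With (3) and (4), it also gives $F(t)\ge2\alpha d-\alpha^2(L+\kappa\sqrt d)^2$. Therefore

$$\Gamma\ge\frac d4\min\Big\{t_{\max},\frac{d}{(L+\kappa\sqrt d)^2}\Big\}>0.\tag{6}$$

Next, $S(\hat t)\ge0$ and $\sum_kW_k\cdot g_{st}(Y_k)\le\beta(st)R^2$. By (4),

$$\beta(s\hat t)\le\frac{2\kappa^2R^2}{\min_k|\nabla V(Y_k)|^2},\qquad\text{and hence}\qquad\beta(s\hat t)L^2\le8\kappa^2N^2.\tag{7}$$

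The second bound is trivial if $\kappa N>L/2$, and follows from the first otherwise.

Fix a small $\gamma>0$, then a large $\Lambda=\Lambda(\gamma)\ge12$, and finally $C_0$. Put $\omega=\sqrt{(\log d)/d}$. By (1), the quantities $\kappa^2\omega$, $\varepsilon(\kappa-1)$ and $m\sqrt{K/d}$ are as small as we wish in terms of $\gamma$ and $\Lambda$. The symbols $c$, $C$, $\lesssim$ and $O(\cdot)$ involve absolute constants unless they carry a subscript. Finally, set

$$b(t)=|g_t(\theta)|,\qquad e(t)=\beta d+b(t)^2,\qquad\tilde A(t)=A(t)-2Z\cdot g_t(\theta).$$

**Lemma 1** *There is an event $\Omega$ of probability at least $1-d^{-10}$ on which $N\le3\sqrt d$ and, for all $t$ with $\beta(st)L^2\le\Lambda^2\kappa^2d$,*

$$|\tilde A(t)-F(t)|+|S(t)-ES(t)|\lesssim\omega e(t),\qquad|Z\cdot g_t(\theta)|\lesssim\omega\sqrt d\,\{b(t)+\beta\}.$$

The proof is in Appendix A.

**Lemma 2** *Let $f$ have maximum $f^*>0$ on a set, and let $|f_i-f|\le\gamma(2f^*-f)$ there for $i=1,2$, with $\gamma\le1/4$. If $\hat t$ maximizes $f_1$, then $f(\hat t)>0$ and $f_2(\hat t)\ge(1-5\gamma)f^*$.*

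*Proof* Let $u=f^*-f(\hat t)$. Comparing $f_1$ at $\hat t$ and at the maximizer of $f$ gives $(1-\gamma)u\le2\gamma f^*$. Also $f_2(\hat t)\ge f^*-u-\gamma(f^*+u)$. □

### 3.2 Truth near the prior

Suppose $L\le\Lambda\kappa\sqrt d$. Then Lemma 1 applies to all $t$, and (6) gives $\Gamma\gtrsim_\Lambda d\min\{t_{\max},\kappa^{-2}\}$.

We have $b^2\le2E|g_t(Y)|^2+2\beta^2d\le6\beta d-2F(t)$. On $\mathcal T$ we also have $\beta\le\min\{1,\kappa t_{\max}\}$. Consequently, for $t\in\mathcal T$,

$$e(t)\lesssim_\Lambda\kappa^2\{2\Gamma-F(t)\},\qquad\sqrt d\,b(t)\lesssim_\Lambda e(t).\tag{8}$$

For the second bound, use $b\le tL\le2\Lambda\beta\sqrt d$ when $\kappa t\le1$, and $\beta\ge1/2$ otherwise.

By (4), $\|A(\hat t)\|_2\lesssim_\Lambda\kappa^2d\min\{1,t_{\max}\}\lesssim_\Lambda\kappa^4\Gamma$. Thus $\Omega^c$ contributes at most $\gamma\Gamma$ in absolute value to $EA(\hat t)$, and we may work on $\Omega$.

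*Case 1: $K/\kappa^2$ is large in terms of $\gamma$ and $\Lambda$.* By (3),

$$|g_{st}(\theta+\sqrt sZ)-g_t(Y)|\lesssim\varepsilon(b+\beta|Z|).$$

So (5) and (8) give $|ES(t)-F(t)|\lesssim_\Lambda\varepsilon e(t)$. With Lemma 1,

$$|S-F|+|A-F|\le C_\Lambda(\varepsilon+\omega)\kappa^2(2\Gamma-F)\le\gamma(2\Gamma-F)\quad\text{on }\mathcal T.$$

Lemma 2 yields $A(\hat t)\ge(1-5\gamma)\Gamma$.

*Case 2: $\kappa-1$ is small in terms of $\gamma$ and $\Lambda$.* We compare with the isotropic functions

$$F_0(t)=2\alpha d-\alpha^2(L^2+d),\qquad S_0(t)=2s\alpha(st)d-\alpha(st)^2(L^2+sd).$$

We have $\alpha d\le\operatorname{div}g_t\le\kappa\alpha d$ and

$$|g_t(y)-\alpha(G+y-\theta)|\lesssim(\kappa-1)\alpha(L+|y-\theta|).$$

Together with Lemma 1, these give

$$|F-F_0|+|A-F_0|+|S-S_0|\le C_\Lambda(\kappa-1+\omega)\alpha d\le\gamma\Gamma\quad\text{on }\mathcal T.$$

Both $F_0$ and $S_0$ are maximized over $[0,t_{\max}]$ at $t_1=\min\{t_{\max},d/L^2\}$. Moreover,

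$$S_0(t_1)\ge\alpha(t_1)d\ge F_0(t_1)/2\ge(1-\gamma)\Gamma/2 .$$

Put $x=\alpha(t)/\alpha(t_1)$ and $z=\alpha(st)/\alpha(st_1)$. Then

$$x-1=\frac{t-t_1}{t_1(1+t)},\qquad z-1=\frac{t-t_1}{t_1(1+st)},\qquad\text{so }|x-1|\le2|z-1| .$$

If $t_1=d/L^2$, then $F_0/F_0(t_1)=1-(1-x)^2$ and $S_0/S_0(t_1)=1-(1-z)^2$. The neighbours of $t_1$ in $\mathcal T$ satisfy $z_-\le1\le z_+\le2z_-$, so one of them has $|z-1|\le1/3$. At $\hat t$ we therefore have $(1-z)^2\le1/9+O(\gamma)$, and hence $(1-x)^2\le4/9+O(\gamma)$.

If $t_1<d/L^2$, then $t_1=t_{\max}\in\mathcal T$ and $x,z\le1$. Now $S_0/S_0(t_1)$ is a convex combination of $z$ and $2z-z^2$, so it is at most $1-(1-z)^2$. Likewise $F_0/F_0(t_1)\ge x$. At $\hat t$ we get $x\ge1-O(\sqrt\gamma)$.

In both situations $A(\hat t)\ge\{5/9-O(\sqrt\gamma)\}\Gamma$.

For large $C_0$, the condition $K\ge C_0(\kappa-1)^2$ puts us in one of the two cases, and $K\ge C_0\kappa^2$ puts us in Case 1. This proves the theorem when $L\le\Lambda\kappa\sqrt d$.

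### 3.3 Truth far from the prior

Now suppose $L>\Lambda\kappa\sqrt d$. Define $D_w=E\Delta V(\theta+\sqrt wZ)$ and

$$D=D_1\in[d,\kappa d],\qquad q(t)=2tD-t^2L^2,\qquad q^*=\max_{\mathcal T}q,\qquad t_*=\min\{t_{\max},D/L^2\}.$$

Then $t_*D/2\le q^*\le2t_*D$. Treating $t\le4D/L^2$ and $t>4D/L^2$ separately shows that

$$tD+t^2L^2\lesssim2q^*-q(t)\quad\text{on }\mathcal T.\tag{9}$$

Let $\mathcal T_0=\{t\in\mathcal T:\beta(st)L^2\le72\kappa^2d\}$. On this set $\kappa t\lesssim\Lambda^{-2}$. It contains the maximizers of $q$ and, by (7), contains $\hat t$ on $\Omega$. It also contains the maximizers of $F$, because $F(t)\ge0$ implies $\beta L/\kappa\le b\le3\sqrt{\beta d}$.

For $t\in\mathcal T_0$ and $w\in\{1,s\}$, (4) gives

$$E\big[\sqrt wZ\cdot g_{wt}(\theta+\sqrt wZ)\big]=w^2tD_w+O(t^2L^2/\Lambda),$$

$$E|g_{wt}(\theta+\sqrt wZ)|^2=w^2t^2L^2\{1+O(1/\Lambda)\}.$$

The map $f(z)=\nabla V(\theta+z)-G-z$ is $(\kappa-1)$-Lipschitz and vanishes at zero. Since $D_w=d+E[Z\cdot f(\sqrt wZ)]/\sqrt w$, it follows that

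$$|D_s-D|\le\varepsilon(\kappa-1)d.\tag{10}$$

Also $e(t)\le\kappa(tD+t^2L^2)$. By (5), (9) and Lemma 1, on $\Omega$ each of $F$, $\tilde A$ and $S/s^2$ is therefore within $\gamma(2q^*-q)$ of $q$ on $\mathcal T_0$. Hence $\Gamma\le(1+\gamma)q^*$, and Lemma 2 gives

$$\tilde A(\hat t)\ge(1-5\gamma)q^*\quad\text{and}\quad\hat t\le2t_*\qquad\text{on }\Omega .$$

Everywhere, (4) and (7) give $\alpha(\hat t)\le t_*(1+8\kappa^2N^2/d)$ and $|\tilde A(\hat t)|\lesssim\kappa^2N^2\alpha(\hat t)$. Since $P(\Omega^c)\le d^{-10}$, we conclude that

$$E\tilde A(\hat t)\ge(1-6\gamma)q^*,\qquad\|\alpha(\hat t)\|_4\lesssim t_* .\tag{11}$$

It remains to show that $|E[Z\cdot g_{\hat t}(\theta)]|\lesssim\gamma t_*D$. By (4) and (11), replacing $g_{\hat t}(\theta)$ by $\alpha(\hat t)G$ costs at most $C\kappa\sqrt d\,Lt_*^2\le Ct_*D/\Lambda$. Thus it suffices to prove

$$|E[\alpha(\hat t)\,Z\cdot G]|\lesssim\gamma t_*D.\tag{12}$$

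If $L\le\gamma D$, this follows from (11) and the Cauchy–Schwarz inequality.

### 3.4 The cost of selection

Suppose in addition that $L>\gamma D$. Define

$$T(y,W)=\frac1s\sum_kW_k\cdot\nabla V(y+W_k),\qquad\tau(y,W)=\frac{T(y,W)}{|\nabla V(y)|^2}.$$

We write $T$ and $\tau$ for their values at $(Y,W)$. By (A1), $R^2\le sT(y,W)$.

Let $r(x)$ be the point of $\mathcal T$ nearest to $x$, taking the smaller one in a tie. The function $r$ is nondecreasing, and $r(x)\le\min\{t_{\max},2x\}$. The next lemma, proved in Appendix B, says that cross-validation nearly rounds $\tau$ to the grid.

**Lemma 3** *If $\tau\le c/(m^2K)$, then $r(\tau-Cm\tau^2)\le\hat t\le r(\tau+Cm\tau^2)$. For a Gaussian prior it suffices that $\tau\le c/\kappa^2$. This lemma does not require (1).*

Let $\bar r=\min\{r,1\}$. With $E_W$ denoting expectation over $W$, put

$$\psi(y,u)=E_W\,\bar r(e^u\tau(y,W)),\qquad\rho(y)^2=E_W\min\{t_{\max},1,\tau(y,W)\}^2 .$$

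*Step 1: rare events.* Let $\mathcal E=\{|Z|\le L/(2\kappa),\ T\le4L/\gamma\}$. By (10), $ET=D_s\le2D$. Apply Lemma 4 of Appendix A to $\nabla V$, and use $d\le L/\gamma$ and $\kappa^2\le\sqrt d$. We get $\|T\|_2\lesssim D$ and

$$P(\mathcal E^c)\le Ce^{-cL/\kappa^2}\le Ce^{-c\sqrt{\gamma L}}\le L^{-10}.$$

Since $\min\{t_{\max},1\}\le t_*L^2$, it follows that $\|\rho(Y)\|_2\lesssim t_*$. For the same reason, $\mathcal E^c$ contributes $O(t_*)$ to the expectations of $\alpha(\hat t)|Z\cdot G|$ and $\bar r(\tau)|Z\cdot G|$.

*Step 2: smoothing by the folds.* For $0\le u\le1/\kappa$, monotonicity and the Lipschitz bound for $\nabla V$ give

$$T(y,e^{-u}W)\le e^{-u}T(y,W),\qquad e^uT(y,W)\le T(y,e^uW)\le CT(y,W).$$

The variable $\chi=(K-1)R^2/s$ is chi-square with $\nu=(K-1)d$ degrees of freedom. Differentiating the Gaussian density in its scale,

$$\frac{\partial}{\partial w}E_W\,\bar r(\tau(y,e^wW))=E_W\big[\bar r(\tau(y,e^wW))(\chi-\nu)\big]\lesssim\sqrt{Kd}\,\rho(y)\qquad(|w|\le1/\kappa).$$

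Integrating over $[-u,u]$ yields

$$\psi(y,u)-\psi(y,-u)\lesssim u\sqrt{Kd}\,\rho(y)\qquad(0\le u\le1/\kappa).\tag{13}$$

*Step 3: replacing $\hat t$ by the rounded value.* On $\mathcal E$ we have $\tau\le16/(\gamma L)\le16/(\gamma^2d)$, so Lemma 3 applies. Both $\hat t$ and $r(\tau)$ then lie in $[r(e^{-u}\tau),r(e^u\tau)]\subset[0,1]$, where $u=C_\gamma m/L\le1/\kappa$. Also $\hat t-\alpha(\hat t)\le4\alpha(\hat t)^2$ on $\mathcal E$. By (11), (13) and Step 1,

$$E\big[|\alpha(\hat t)-\bar r(\tau)|\,|Z\cdot G|\big]\lesssim Lu\sqrt{Kd}\,t_*+Lt_*^2+t_*\lesssim_\gamma m\sqrt{Kd}\,t_* .\tag{14}$$

*Step 4: Stein's identity along the gradient of $V$.* By (A2),

$$|\nabla V(y)\cdot\nabla_yT|=\frac1s\Big|\sum_kW_k\cdot\{H(y+W_k)-H(y)\}\nabla V(y)\Big|\le MT .$$

Hence $|\nabla V\cdot\nabla_y\log\tau|\le M+2\kappa\le2m$. Let $\Phi_w$ be the flow of the vector field $\nabla V$. For small $w>0$, (13) gives

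$$|\psi(\Phi_w(y),0)-\psi(y,0)|\le\psi(y,2mw)-\psi(y,-2mw)\lesssim mw\sqrt{Kd}\,\rho(y).$$

The density of $\Phi_w(Y)$ is differentiable in $L^1$ at $w=0$, with score $Z\cdot\nabla V(Y)-\Delta V(Y)$. Since $\psi$ is bounded, we may divide by $w$ and let $w\to0$ to obtain

$$\big|E\big[\bar r(\tau)\{Z\cdot\nabla V(Y)-\Delta V(Y)\}\big]\big|\lesssim m\sqrt{Kd}\,t_* .$$

The expression in braces differs from $Z\cdot G$ by $Z\cdot\{\nabla V(Y)-G\}-\Delta V(Y)$. By Lemma 4 this difference has $L^2$ norm $O(\kappa\sqrt d)$. Combining with (14),

$$|E[\alpha(\hat t)\,Z\cdot G]|\le C_\gamma m\sqrt{Kd}\,t_*\le\gamma t_*D .$$

This is (12). Therefore $EA(\hat t)\ge\{1-O(\gamma)\}\Gamma$ whenever $L>\Lambda\kappa\sqrt d$, and Theorem 1 is proved. □

The same argument shows that, for Gaussian priors, the upper limit on $K$ comes only from the discreteness of the candidates.

**Corollary 1** *For a Gaussian prior and $\mathcal J=[1,\infty)$, Theorem 1 holds without the second condition in (1).*

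*Proof* For Gaussian priors, Lemmas 1 and 3 need no upper bound on $K$, as noted in their proofs. Now $r(x)=\min\{x,t_{\max}\}$, so (13) holds with 1 in place of $\sqrt{Kd}$. The final bound in Sect. 3.4 becomes $C_\gamma\kappa\sqrt d\,t_*$. This and the remaining smallness requirements are controlled by the third condition in (1). □

Corollary 1 includes leave-one-out cross-validation when the sample size is at least $C_0(\kappa-1)^2$. The results also cover Gaussian linear regression under prediction loss when all folds have the same invertible Gram matrix $\Sigma$. Multiplying the coefficients by $\Sigma^{1/2}$ gives the present model, and for ridge regression $\kappa$ is the condition number of $\Sigma$.

## 4 Counterexamples

With too few folds, the training noise is too large and the prior is trusted too much. This is related to the bias of $K$-fold cross-validation studied by Arlot (2008). With too many folds, the score has too little randomness to smooth the jump between one pass and two.

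**Theorem 2** *Let $\mathcal J$ be the positive integers. There are absolute constants $c,C>0$ such that the following hold for all $\sigma,v>0$.*

*(a) If $K\le c\kappa^2$ and $d\ge CK^2$, there are a Gaussian prior with condition number $\kappa$ and a mean $\theta$ at which MBE has risk at least $(1+c/K)d\sigma^2$.*

*(b) If $K\ge C(1+d/\kappa^2)$, there are a Gaussian prior with condition number at most $\kappa$ and a mean $\theta$ at which MBE has risk greater than $d\sigma^2$.*

*(c) For every $d$, $K$ and $\kappa>1$, there are a smooth prior satisfying (A1) and a mean $\theta$ at which MBE has risk greater than $d\sigma^2$. Thus (A2) cannot be omitted from Theorem 1.*

*Proof* We keep the normalization of Sect. 3.1. The value of $t_{\max}$ can be chosen freely through the scale of the prior. In (a) and (b), take $V(x)=x^\top Hx/2$ with $H=\operatorname{diag}(\kappa,1,\dots,1)$, and $\theta=(\theta_1,0,\dots,0)$. The variables $\xi_i=s^{-1}\sum_kW_{ki}^2$ are independent, with law $\chi^2_{K-1}/(K-1)$.

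(a) Let $\theta_1^2=(1+\varepsilon/2)d$ and $f=2\alpha-\alpha^2-\beta^2$. With $b_1=\beta(st)$ and $b_i=\alpha(st)$ for $i>1$,

$$S(t)=\sum_i\{2sb_i\xi_i-b_i^2((\theta_i+Z_i)^2+\varepsilon\xi_i)\}.$$

Consequently

$$S(t)/d=sf(st)+\tfrac\varepsilon2\beta(st)^2,\qquad A(t)/d=f(t)-\tfrac\varepsilon2\beta(t)^2,$$

up to errors whose suprema over $t$ have expectation $O(d^{-1/2})$.

We may assume $\kappa\ge100$. Then $f\le4/\kappa^2$, as the following four ranges show.

- For $t\le1/\kappa$, $f\le2t-\kappa^2t^2/4$.
- For $1/\kappa\le t\le1/8$, $f\le2t-1/4\le0$.
- For $1/8\le t\le1$, $f\le3/4-\beta^2\le0$.
- For $t\ge1$, $f\le4x/\kappa-x^2$ with $x=1-\alpha$.

Choose $t_{\max}$ so large that $sf(st_{\max})+\frac\varepsilon2\beta(st_{\max})^2\ge\varepsilon/4$. The inequality $S(\hat t)\ge S(t_{\max})$ gives

$$\tfrac\varepsilon2E\beta(s\hat t)^2\ge\varepsilon/4-8/\kappa^2-O(d^{-1/2}).$$

Since $\beta(t)\ge\beta(st)/2$, we obtain $EA(\hat t)/d\le-\varepsilon/16+6/\kappa^2+O(d^{-1/2})\le-\varepsilon/32$.

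(b) Here $T=\kappa\xi_1+\sum_{i>1}\xi_i$ is independent of $Y$. Its mean is $D=\kappa+d-1$, and its standard deviation is at most $2\kappa/\sqrt C$. By Chebyshev's inequality, its density $p$ satisfies $p(T_0)\ge3\sqrt C/(32\kappa)$ at some $T_0\ge D/2$.

Put $\lambda=4T_0/3$ and $t_{\max}=\lambda/L^2$, and let $L=\kappa\theta_1\to\infty$ with $d,K,\kappa$ fixed. The function $r_0(x)=L^2r(x/L^2)$ does not depend on $L$. It is bounded and nondecreasing, and jumps by $2T_0/3$ at $T_0$. Hence $\Psi(z)=Er_0(zT)$ is smooth, $z\Psi'(z)$ is bounded, and

$$\Psi'(1)\ge\tfrac23T_0^2\,p(T_0)\ge\frac{\sqrt C\,D^2}{64\kappa}.$$

By (4), $EA(\hat t)=E[2\hat t\,Z\cdot HY-\hat t^2|HY|^2]+O(L^{-3})$. The event $\{|Z|\le\sqrt L,\ T\le\sqrt L\}$ fails with probability smaller than any negative power of $L$. On it, Lemma 3 places $\hat t$ between $r(e^{-u}\tau)$ and $r(e^u\tau)$ with $u=O(L^{-3/2})$. Since $z\Psi'(z)$ is bounded, replacing $\hat t$ by $r(\tau)$ changes the expectation by $O(L^{-5/2})$.

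With $z=L^2/|HY|^2$, Stein's identity gives

$$L^2E[r(\tau)\,Z\cdot HY]=E\Big[D\Psi(z)-2z\Psi'(z)\frac{Y^\top H^3Y}{|HY|^2}\Big]\to D\Psi(1)-2\kappa\Psi'(1).$$

Therefore

$$\lim L^2EA(\hat t)=E[2Dr_0(T)-r_0(T)^2]-4\kappa\Psi'(1)\le D^2(1-\sqrt C/16)<0$$

when $C>256$.

(c) Take $V(x)=(1+\eta)|x|^2/2+\eta\cos x_1$ with $\eta=(\kappa-1)/2$. Fix $t_{\max}$, let $\theta=(2\pi n-\pi/2,0,\dots,0)$, and let $n\to\infty$. As a function of $(Z,W)$, $T$ does not depend on $n$.

By (4), $L^2S(x/L^2)/s^2\to2xT-x^2$ locally uniformly in $x$. The grid $L^2\mathcal T$ becomes dense on bounded intervals, and (7) keeps $L^2\hat t$ bounded. Hence $L^2\hat t\to T$ and $LA(\hat t)\to2TZ_1$ almost surely. By (4) and (7), $LA(\hat t)$ is dominated by a polynomial in $N$.

Finally, $ET=(1+\eta)d-\eta e^{-s/2}\cos\theta_1$. So $E[TZ_1]=\partial_{\theta_1}ET=-\eta e^{-s/2}<0$, and $EA(\hat t)<0$ for large $n$. □

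The excess risks in (b) and (c) are small. They show where exact dominance ends.

**Corollary 2** *Let $\mathcal J$ be the positive integers and let $d$ exceed an absolute constant. If MBE dominates the MLE for every Gaussian prior with condition number at most $\kappa$, then $c'\kappa^2\le K\le C'd/\kappa^2$ for absolute constants $c',C'>0$.*

*Proof* By (b), $K<C(1+d/\kappa^2)$. Suppose $K\le c\kappa^2$. Then (a) forces $d<CK^2$, so $K\ge2C$ for large $d$. It follows that $K<2Cd/\kappa^2<2C^2K^2/\kappa^2$. In all cases, therefore, $K\ge c'\kappa^2$.

If $d<\kappa^2$, we would have $c'd<K<2C$, which fails for large $d$. Hence $d\ge\kappa^2$ and $K<2Cd/\kappa^2$. □

These necessary conditions imply $d\gtrsim\kappa^4$. For Gaussian priors they match (1) up to constants, except for the factor $\log(2\kappa)$ in its last condition.

## 5 Conclusion

For a normal mean and a prior satisfying (A1), (A2) and (1), the cross-validated posterior mode has lower risk than the MLE everywhere. It also keeps a fixed share of the best gain that any fixed number of passes provides. This needs no knowledge of the noise level and no bound on the bias of the prior. For Gaussian priors and whole numbers of passes, the number of folds must lie between the orders $\kappa^2$ and $d/\kappa^2$.

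Our constants are not explicit, so the theorem does not identify the smallest dimension in which dominance holds. Other likelihoods, and posterior means or medians under non-Gaussian priors, are not covered.

## Appendix A. Concentration

**Lemma 4** *Let $f:\mathbb R^d\to\mathbb R^d$ be $C^1$, with symmetric Jacobian of norm at most $B$, and let $x\ge1$. With probability at least $1-Ce^{-x}$, each of*

$$Z\cdot\{f(Y)-f(\theta)\},\qquad\operatorname{div}f(Y),\qquad s^{-1}\sum_kW_k\cdot f(Y_k)$$

*is within $CB(\sqrt{dx}+x)$ of its mean. With the same probability, $|f(Y)|^2$ and $K^{-1}\sum_k|f(Y_k)|^2$ are within $CB\sqrt x\,\{|f(\theta)|+B\sqrt{d+x}\}$ of their means.*

*Proof* We use the Gaussian moment inequality $\|h-Eh\|_p\le C\sqrt p\,\|\nabla h\|_p$, valid for $p\ge2$ and locally Lipschitz functions $h$ of a standard Gaussian vector (Pisier 1986). Markov's inequality with $p$ of order $x$ turns it into tail bounds.

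Put $f_0(z)=f(\theta+z)-f(\theta)$. The gradient of $Z\cdot f_0(Z)$ has norm at most $2B|Z|$. The gradient of $|f(y)|^2$ has norm at most $2B\{|f(\theta)|+B|y-\theta|\}$. These bounds, with Minkowski's inequality for the average over $k$, prove the first claim and the last two.

For the divergence we use the classical Gaussian change of variables. Bellec and Zhang (2021) give the related variance identity. If $|\lambda|\le1/(2B)$, the map $z\mapsto z+\lambda f_0(z)$ is a diffeomorphism, so

$$E\big[\det(I+\lambda\nabla f_0)\exp(-\lambda Z\cdot f_0-\lambda^2|f_0|^2/2)\big]=1 .$$

The log-determinant is at least $\lambda\operatorname{div}f_0-\lambda^2B^2d$. So, with probability at least $1-e^{-x}$,

$$\lambda(\operatorname{div}f_0-Z\cdot f_0)\le x+\lambda^2B^2(d+|Z|^2/2).$$

Take $\lambda=\pm(2B)^{-1}\sqrt{x/(d+x)}$, and use $|Z|^2\lesssim d+x$ outside an event of probability $e^{-x}$. Since $\operatorname{div}f_0$ and $Z\cdot f_0$ have the same mean, the second claim follows.

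For the third, condition on $Y$. As a function of $W$, the sum $\sum_kW_k\cdot\{f(Y+W_k)-f(Y)\}$ has gradient of norm at most $2BR$. The covariance of $W$ is at most $2I$, and $\|R\|_p\lesssim\sqrt{d+p}$. So the sum concentrates as required about its conditional mean. That mean is $s\operatorname{div}\bar f(Y)$, where $\bar f(y)=Ef(y+W_1)$. Now apply the second claim to $\bar f$. □

*Proof of Lemma 1* The bound $N\le3\sqrt d$ fails with probability at most $Ce^{-cd}$, because $ER^2=sd\le2d$.

Let $f_t=g_t/\alpha$, with $f_0=\nabla V$. Its Jacobian has norm at most $\beta/\alpha=\kappa/\{1+(\kappa-1)\alpha\}$. By (3), $t\,\partial_tf_t=(\alpha I-J)f_t$. Using $\alpha$ as the parameter,

$$|\partial_\alpha f_t(y)|\le\kappa|\nabla V(y)|\le\kappa(L+\kappa|y-\theta|).$$

The relevant values of $\alpha(t)$ and $\alpha(st)$ are at most $\bar\alpha=\min\{1,\Lambda^2\kappa^2d/L^2\}$, and $\bar\alpha L\le\Lambda\kappa\sqrt d$. Take $d^{10}$ equally spaced values of $\alpha$ in $[0,\bar\alpha)$. Every relevant $f_t(y)$ is within $d^{-8}(1+|y-\theta|)$ of the nearest grid function, and their Jacobian bounds agree within a factor of two.

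Apply Lemma 4 and the normal tail bound for $Z\cdot f_t(\theta)$ at all grid points, with $x=21\log d$. Passing from the grid to a general $t$ changes $Z\cdot f_t(\theta)$, $Z\cdot f_t(Y)$, $\sum_kW_k\cdot f_t(Y_k)$ and their means by $O(d^{-6})$. Here we used $\sum_k|W_k|\le\sqrt KR$ and $K\le d$. The squared norms and their means change by $O(d^{-6})(b+\beta\sqrt d)/\alpha$.

Multiply back by $\alpha$ or $\alpha^2$. The stated bounds follow from $\beta\sqrt d\,b\le e(t)$ and $e(st)\le4e(t)$.

For a Gaussian prior, $f_t$ is affine and its matrix is $\kappa^2$-Lipschitz in $\alpha$. The interpolation error in $\sum_kW_k\cdot f_t(Y_k)$ is then at most $\kappa^2d^{-10}R^2$, so $K\le d$ is not needed. □

## Appendix B. Proof of Lemma 3

Write $L_Y=|\nabla V(Y)|$. Since $R^2\le2\tau L_Y^2$, we have $L_Y/2\le|\nabla V(Y_k)|\le2L_Y$. By (7), $\beta(s\hat t)\le16\kappa^2\tau\le1/2$, so $\hat t\le32\kappa\tau$. We expand $S'$ on $[0,32\kappa\tau]$. With $h_t=\partial_tg_t$,

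$$\frac{S'(t)}{2s^2}=\frac1s\sum_kW_k\cdot h_{st}(Y_k)-\frac1{sK}\sum_kg_{st}(Y_k)\cdot h_{st}(Y_k).\tag{15}$$

Let $U=H\nabla V$. Its Jacobian is $H^2+\nabla^3V[\nabla V]$, and the second term has norm at most $M$ by (A2). Thus $U$ is $m\kappa$-Lipschitz. For $x=x_t(y)$,

$$h_t(y)=\{I+tH(x)\}^{-1}\nabla V(x)=\nabla V(x)-tU(x)+O(\kappa^2t^2|\nabla V(y)|).$$

By (A2), $\nabla V(y)=\nabla V(x)+tU(x)+O(Mt^2|\nabla V(y)|)$. Therefore

$$h_t(y)=\nabla V(y)-2tU(y)+O(m\kappa t^2|\nabla V(y)|).$$

Integrate the Jacobian of $U$ from $Y$ to $Y_k$, and use $H^2\preceq\kappa H$ and $\sum_kW_k=0$. This gives $|\sum_kW_k\cdot U(Y_k)|\le\kappa sT+MR^2\le msT$. The remainder contributes at most $Cm\kappa t^2L_Y\sqrt KR\lesssim mt^2L_Y^2$, because $\kappa^2K\tau\le c$. So the first term in (15) is

$$L_Y^2\{\tau+O(mt(t+\tau))\}.$$

For a Gaussian prior, $h_t=(I+tH)^{-2}\nabla V$. That term is then $T\{1+O(\kappa t)\}$ directly, with no condition on $K$.

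For the second term, $g_t\cdot h_t=t|\nabla V|^2\{1+O(\kappa t)\}$. Put $z_k=\nabla V(Y_k)-\nabla V(Y)$. By (A1), $\sum_k|z_k|^2\le\kappa sT$. By (A2),

$$\Big|\sum_k\nabla V(Y)\cdot z_k\Big|=\Big|\sum_k\nabla V(Y)\cdot\{z_k-H(Y)W_k\}\Big|\le MR^2 .$$

Hence $K^{-1}\sum_k|\nabla V(Y_k)|^2=L_Y^2\{1+O(m\tau)\}$. Altogether,

$$\frac{S'(t)}{2s^2L_Y^2}=\tau-t+O(mt(t+\tau)),\qquad0\le t\le32\kappa\tau .$$

For small $c$ the error is at most $t/4$. Thus $S(t)<0$ for $3\tau<t\le32\kappa\tau$, and $\hat t\le3\tau$.

On $[0,4\tau]$ the right side lies strictly between $\tau_--t$ and $\tau_+-t$, where $\tau_\pm=\tau\pm Cm\tau^2$. Also $r(\tau_\pm)\le4\tau$. If $\hat t>r(\tau_+)$, integration gives

$$\frac{S(\hat t)-S(r(\tau_+))}{s^2L_Y^2}<\{\tau_+-r(\tau_+)\}^2-(\tau_+-\hat t)^2\le0,$$

which contradicts the choice of $\hat t$. The case $\hat t<r(\tau_-)$ is excluded in the same way. □

## References

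Arlot S (2008) V-fold cross-validation improved: V-fold penalization. arXiv:0802.0566

Baranchik AJ (1970) A family of minimax estimators of the mean of a multivariate normal distribution. Ann Math Stat 41(2):642–645

Bellec PC, Zhang CH (2021) Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Ann Stat 49(4):1864–1903

Berger J (1980) A robust generalized Bayes estimator and confidence region for a multivariate normal mean. Ann Stat 8(4):716–761

Bhagwat P, Strawderman WE, George EI (2026) Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717

Casella G (1980) Minimax ridge regression estimation. Ann Stat 8(5):1036–1056

James W, Stein C (1961) Estimation with quadratic loss. In: Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability, vol 1, pp 361–379

Kneip A (1994) Ordered linear smoothers. Ann Stat 22(2):835–866

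Lei Y, Zhou S, Filar J, Ye N (2023) Multi-pass Bayesian estimation: a robust Bayesian method. Comput Stat. https://doi.org/10.1007/s00180-023-01390-0

Lele SR, Dennis B, Lutscher F (2007) Data cloning: easy maximum likelihood estimation for complex ecological models using Bayesian Markov chain Monte Carlo methods. Ecol Lett 10(7):551–563

Li KC (1986) Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. Ann Stat 14(3):1101–1112

McLatchie Y, Fong E, Frazier DT, Knoblauch J (2024) Predictive performance of power posteriors. arXiv:2408.08806

Pisier G (1986) Probabilistic methods in the geometry of Banach spaces. In: Probability and Analysis, Lecture Notes in Mathematics, vol 1206. Springer, pp 167–241

Ray R, Avella Medina M, Rush C (2026) Statistical guarantees for data-driven posterior tempering. arXiv:2601.09122

Stein CM (1981) Estimation of the mean of a multivariate normal distribution. Ann Stat 9(6):1135–1151

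Stone M (1974) Cross-validatory choice and assessment of statistical predictions. J Roy Stat Soc Ser B 36(2):111–147

Strawderman WE (1978) Minimax adaptive generalized ridge regression estimators. J Am Stat Assoc 73(363):623–627

Tibshirani RJ, Rosset S (2019) Excess optimism: how biased is the apparent error of an estimator tuned by SURE? J Am Stat Assoc 114(526):697–712
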